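# CHAOTIC MULTIPLIERS IN THE INTERIOR LINEARIZATION METHOD

Claude

*Autonomous unpublished manuscript*

The iterative interior linearization (moving balls) method is examined on problems with a strongly convex quadratic objective function, convex quadratic constraints and an interior point. Its iterates converge at least linearly on such problems, but its multipliers need not converge. A problem in five variables is constructed on which, for every admissible step $\alpha$, the multipliers are unique at each iteration and diverge for almost every interior starting point near the solution. For a suitable problem and starting point, some of the multipliers reproduce exactly any orbit, lying in the unit cube, of a given map whose coordinates are maxima of quadratic polynomials. Let $L_0$ be the Lipschitz constant of the gradient of the objective function. For each value of $\alpha L_0$ in $(1,2)$, an example is given in which, for suitable starting points, the direction of approach to the solution follows any binary sequence, or no asymptotic rate exists. For $\alpha L_0<1$, the difference of consecutive directions is proved to tend to zero unless convergence is finite or superlinear.

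## 1. STATEMENT OF THE PROBLEM

We study the problem

$$x^*=\operatorname{argmin}\{f(x): g(x)\le 0,\ x\in\mathbb R^N\}.\tag{1.1}$$

Here $f$ is strongly convex with constant $\ell$, the components $g_1,\dots,g_m$ of $g$ are convex, and the gradients of $f,g_1,\dots,g_m$ have Lipschitz constants $L_0,L_1,\dots,L_m$. We assume that there is an *interior* point, that is, a point where $g(x)<0$. Put $\mathcal L(x,y)=f(x)+\langle y,g(x)\rangle$. The set $P$ of Lagrange multipliers at $x^*$ is a non-empty compact polytope. The problem is called *quadratic* if $f$ and all the $g_i$ are polynomials of degree at most two.

Antipin's interior linearization method [1] starts from an interior point. Its dual form is

$$p^n\in\operatorname*{Argmax}_{y\ge0}\Big\{\langle y,g(x^n)\rangle-\frac\alpha2\,\frac{|\nabla_x\mathcal L(x^n,y)|^2}{1+\langle e,y\rangle}\Big\},\tag{1.2}$$

$$d^n=x^{n+1}-x^n=-\alpha\,\frac{\nabla_x\mathcal L(x^n,p^n)}{1+\langle e,p^n\rangle},\tag{1.3}$$

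where $e=(1,\dots,1)$. Write $\hat h(z;x)=h(x)+\langle\nabla h(x),z-x\rangle$ for the linearization of a function $h$. A vector $p^n\ge0$ solves (1.2) exactly when the point (1.3) satisfies, for each $i$,

$$\hat g_i(x^{n+1};x^n)+\frac1{2\alpha}|d^n|^2\le0,\quad\text{with equality if }p_i^n>0.\tag{1.4}$$

All solutions of (1.2) give the same $x^{n+1}$: the projection of $x^n-\alpha\nabla f(x^n)$ onto the intersection of the balls (1.4).

We call the step $\alpha>0$ *admissible* if $\alpha L_0<2$ and $\alpha L_i<1$ for $i\ge1$. The iterates are then feasible. Theorem 4 of [1] states that, if the $p^n$ are bounded, then

$$|x^{n+1}-x^*|\le q\,|x^n-x^*|,\qquad q<1.\tag{1.5}$$

Boundedness is automatic under our assumptions (see [2] and Appendix 3). About the multipliers, the proofs in [1] give only that every limit point of $p^n$ belongs to $P$.

Later work on the method, under the name of moving balls, has concentrated on $x^n$ [2]–[5]. In particular, Bolte and Pauwels [3] prove convergence of $x^n$ for semi-algebraic data. They remark that the dynamics of the active constraints is not well understood, and their proof is designed to avoid it. For a related method, convergence of the multipliers is known under a linear independence condition [6]. We know of no earlier example in which the sequence (1.2) is uniquely defined and diverges.

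We ask whether the statement about limit points can be strengthened for quadratic problems, and whether (1.5) can be sharpened to an asymptotic rate. In general both answers are negative. Only the iterative process, in exact arithmetic, is considered.

## 2. THE MULTIPLIERS FOR AN ARBITRARY STEP

Write $x=(u,a,t)$, where $u$ is a vector and $a,t$ are scalars. We use problems of the form

$$f=\tfrac12|x|^2+\lambda t+\psi(u),\qquad g_j=\tfrac12|x|^2-t+\varphi_j(u),\qquad \varphi_m=0,\tag{2.1}$$

where $\lambda>0$ and $\psi,\varphi_j$ are polynomials of degree at most two that vanish at zero. The point $(0,0,1)$ is interior, and every admissible step is less than one.

The quadratic term in (1.4) is the same for all constraints, so the variable $t$ absorbs it. The variable $u$ then moves by Newton steps for the functions $\varphi_j$, independently of $\alpha$. The variable $a$ keeps the convergence exactly linear.

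The first example uses the classical fact that Newton's method for a complex quadratic equation is conjugate to squaring [7]. Let $u\in\mathbb R^3$, $w=u_1+iu_2$, $m=5$ and

$$\lambda=6,\quad\psi=-u_1-2u_2+u_3,\quad \varphi_1+i\varphi_2=w-\tfrac14w^2,\quad\varphi_3=u_2-u_3,\quad\varphi_4=-u_2-u_3.\tag{2.2}$$

This is the problem of projecting a point of $\mathbb R^5$ onto the intersection of three balls and two ellipsoids. Its solution is $x^*=0$, and $P$ is the segment with ends

$$\bar p^{(0)}=(1,3,0,1,1),\qquad \bar p^{(1)}=(1,1,1,0,3).$$

In particular, there are strictly positive multipliers.

**Theorem 1.** *For problem (2.1), (2.2) and every admissible $\alpha$ there is $\rho>0$ with the following property. Let $x^0$ be interior, with $|x^0|\le\rho$ and complex coordinate $w_0\ne0$. Define $\theta\in[0,1)$ and its binary digits $\theta_n$ by*

$$\arg\Big[\Big(\frac{w_0}{w_0-4}\Big)^2\Big]=2\pi\theta,\qquad \theta=\sum_{n\ge0}\theta_n2^{-n-1}.$$

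*If $\theta$ is not a dyadic rational, then (1.2) has a unique solution at every iteration, and*

$$p^n=\bar p^{(\theta_n)}+O(|x^n|).$$

*If also $a_0\ne0$, then $|x^n|\sim|a_0|(1-\alpha)^n$.*

Thus, for almost every interior starting point near $x^*$, the multipliers jump between the ends of $P$ forever, and the set of active balls never settles. Every binary sequence that is not eventually constant occurs. In particular, for some starting points the arithmetic means of the $p^n$ diverge as well.

The same device produces prescribed dynamics.

**Theorem 2.** *Let each coordinate of $F:\mathbb R^k\to\mathbb R^k$ be the maximum of finitely many polynomials of degree at most two. There is a quadratic problem of the form (2.1), whose Hessians can be taken arbitrarily close to the identity, with the following property. For every admissible $\alpha$ and every orbit $\zeta^{n+1}=F(\zeta^n)$ contained in $[-1,1]^k$, there is an interior starting point such that every solution of (1.2) satisfies*

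$$p_j^n=2+\zeta_j^n,\qquad j=1,\dots,k,\quad n\ge0,$$

*while $|x^n-x^*|\sim c(1-\alpha)^n$ with $c>0$. If each maximum consists of a single polynomial, the whole vector $p^n$ is unique.*

The next two statements concern multipliers that are uniquely determined along the trajectories in question.

**Corollary 1.** *For every $k$ there is a single quadratic problem on which, for every admissible step, the following hold.*

(a) *Every non-empty compact subset of $[1,3]^k$ is the set of limit points of $(p_1^n,\dots,p_k^n)$ for some interior starting point.*

(b) *For every positive sequence $\varepsilon_n\to0$ there is an interior starting point for which $p_1^n\to2$, but $p_1^n-2\ge\varepsilon_n$ for all large $n$.*

**Corollary 2.** *There are a quadratic problem with rational coefficients, an admissible rational step and a computable list of rational interior starting points, such that no algorithm decides for which points of the list $p_1^n$ converges.*

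Theorems 1 and 2 and the corollaries are proved in Appendix 1.

## 3. THE DIRECTION OF APPROACH AND THE RATE OF CONVERGENCE

In Section 2 the irregular motion is carried by coordinates that are much smaller than $|x^n-x^*|$. We now ask whether it can affect the leading term of the error. Put

$$\nu^n=\frac{x^n-x^*}{|x^n-x^*|},\qquad r_n=\frac{|x^{n+1}-x^*|}{|x^n-x^*|}.$$

For $0<\beta<1$ and $x=(a,\xi,t)\in\mathbb R^3$, consider the problem with two constraints

$$f=\lambda t+\tfrac12\big[(1-\tfrac\beta4)a^2+(1+\beta)\xi^2+(1-\beta)t^2\big],\qquad g_\sigma=\tfrac18(a-\sigma\xi)^2-t,\quad\sigma=\pm1.\tag{3.1}$$

Here $x^*=0$, $L_0=1+\beta$, $\ell=1-\beta$ and $P=\{p\ge0:p_{+1}+p_{-1}=\lambda\}$. The step $\alpha=1$ is admissible. It equals $2/(L_0+\ell)$, the value found to be optimal in [1]. As $\beta$ varies, $\alpha L_0$ takes every value in $(1,2)$.

**Theorem 3.** *Let $0<\beta<1$, let $\lambda>0$ be sufficiently small, and apply the method with $\alpha=1$ to problem (3.1).*

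(a) *For every sequence of signs $\sigma_n$ there is an interior starting point for which $p^n$ is unique, $p^n_{\sigma_n}\to\lambda$ and $p^n_{-\sigma_n}=0$. The first coordinate of $\nu^n$ is positive, and the second has sign $\sigma_n$ and is bounded away from zero.*

(b) *For some interior starting points, $|x^n-x^*|^{1/n}$ has no limit. Hence neither has $r_n$.*

(c) *For a non-empty open set of interior starting points, $p^n$ is unique and approaches the two ends of $P$ alternately.*

Theorem 3 is proved in Appendix 2. By contrast, for the gradient method with a fixed step on an unconstrained quadratic problem, the limit in (b) always exists.

The threshold $\alpha L_0=1$ for jumps of the direction cannot be lowered.

**Theorem 4.** *Let problem (1.1) be quadratic, let $\alpha$ be admissible with $\alpha L_0<1$, and let $x^n\ne x^*$ for all $n$. Then either $r_n\to0$ or $\nu^{n+1}-\nu^n\to0$.*

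Theorem 4 is proved in Appendix 3. It does not assert that $\nu^n$ converges.

## 4. OTHER CONSTRAINTS AND OTHER METHODS

Curvature of the constraints is essential in the examples.

**Theorem 5.** *Let $g$ be affine, let $\alpha$ be admissible, and let $x^n\ne x^*$ for all $n$. Then the solution sets of (1.2) converge in the Hausdorff metric to $\operatorname{Argmax}\{\langle e,p\rangle:p\in P\}$. In particular, their elements of least norm converge.*

The proof is in Appendix 3.

In [1] the process (1.2), (1.3) is interpreted as a modified Lagrange function method. For the classical method of multipliers, the dual sequence converges on convex problems whenever dual solutions exist [8]. Theorems 1–3 show that the analogy does not extend to this property.

Non-unique multipliers are known to disturb Newton-type methods [9]. There the multiplier is part of the state and can spoil the primal rate. Here it is a function of $x^n$, and (1.5) holds throughout. The counterexamples of [10] for other convex optimization methods use specially interpolated smooth functions, whereas ours are quadratic. Chaotic behaviour of gradient methods on quadratic functions has been observed for adaptive step rules [11]. In Theorem 3 the parameter $\alpha$ is fixed, and the irregularity comes from the constraints.

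Whether the multipliers of the continuous process of [1] converge on quadratic problems is not settled here.

## Appendix 1

Fix problem (2.1) and $0<\alpha<1$. Constants in $O(\cdot)$ may depend on both, and on the number $C$ below.

**Lemma.** *For every $C>0$ there is $\rho>0$ with the following property. Let $|x|\le\rho$, and let the vector $u^+$ satisfy $|u^+|\le C|u|^2$ and $\hat\varphi_j(u^+;u)\le0$ for all $j$. Then there are numbers $t^+=O(|x|^2)$ and $\Lambda=\lambda+O(|x|)$ such that, if the system*

$$\begin{gathered}p\ge0,\qquad\langle e,p\rangle=\Lambda,\qquad p_j\,\hat\varphi_j(u^+;u)=0\quad(j=1,\dots,m),\\ \nabla\psi(u)+\sum_jp_j\nabla\varphi_j(u)=-\frac{1+\Lambda}\alpha\,\big[u^+-(1-\alpha)u\big]\end{gathered}\tag{A1.1}$$

*is solvable, the method sends $x$ to $x^+=(u^+,(1-\alpha)a,t^+)$. The solutions of (1.2) are then exactly those of (A1.1).*

*Proof.* The left-hand side of (1.4) equals

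$$\Big[\tfrac12|x^+|^2-t^++\frac{1-\alpha}{2\alpha}|x^+-x|^2\Big]+\hat\varphi_j(u^+;u).$$

At the origin the bracket vanishes, its derivative in $t^+$ is $-1$, and its other first derivatives are zero. The implicit function theorem gives $t^+=O(|x|^2)$ for which the bracket vanishes.

With $\Lambda=\langle e,p\rangle$, the $a$- and $t$-components of (1.3) read

$$a^+=(1-\alpha)a,\qquad t^+=(1-\alpha)t+\alpha\,\frac{\Lambda-\lambda}{1+\Lambda}.$$

The second equation determines $\Lambda=\lambda+O(|x|)$ uniquely. The $u$-component of (1.3) and the complementarity conditions in (1.4) are the rest of (A1.1). So each solution of (A1.1) solves (1.2). The converse holds because all solutions of (1.2) give the same $x^+$. The lemma is proved.

The lemma gives $|x^+|\le(1-\alpha)|x|+O(|x|^2)$. Hence, for small $\rho$, the iterates stay in the ball and $|x^n|=O((1-\alpha)^n)$, provided the lemma applies at each step. Then $u^n$ and $t_n$ are $O((1-\alpha)^{2n})$, so that

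$$|x^n|\sim|a_0|(1-\alpha)^n\quad\text{if }a_0\ne0.\tag{A1.2}$$

**Proof of Theorem 1.** Put $w^+=w^2/(2w-4)$ and $u_3^+=|u_2^+|$. Then $|u^+|=O(|u|^2)$. Since $w^+$ is the Newton step for $w-w^2/4$, we have $\hat\varphi_1=\hat\varphi_2=0$.

Suppose that $u_2^+>0$. Then $\hat\varphi_3=0>\hat\varphi_4$, so $p_4=0$. The last equation of (A1.1) becomes a linear system for $p_1,p_2,p_3$, which differs by $O(|x|)$ from

$$p_1=1,\qquad p_2+p_3=2,\qquad p_3=1.$$

Also $p_5=\Lambda-p_1-p_2-p_3$. For small $\rho$, therefore, (A1.1) has exactly one solution, and it is $\bar p^{(1)}+O(|x|)$. If $u_2^+<0$, the same argument gives $p_3=0$ and the unique solution $\bar p^{(0)}+O(|x|)$.

The variable $\omega=w/(w-4)$ satisfies

$$\omega^+=\omega^2,\qquad\operatorname{Im}w=-\frac{4\operatorname{Im}\omega}{|\omega-1|^2}.$$

So after step $n$ the argument of $\omega$ is $2\pi\cdot2^n\theta$. As $\theta$ is not dyadic, $u_2^{n+1}\neq0$. Moreover $u_2^{n+1}>0$ exactly when the fractional part of $2^n\theta$ exceeds $1/2$, that is, when $\theta_n=1$. Together with (A1.2), this completes the proof.

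**Proof of Theorem 2.** Write $F_j=\max_lF_{jl}$ for $j=1,\dots,k$, and add an index $j=0$ with the single polynomial $F_0=F_{01}=1$. Let $Q_{jl}$ be the quadratic form on $\mathbb R^{k+1}$ with $Q_{jl}(1,\zeta)=F_{jl}(\zeta)$.

Take $u=(y,y',\eta)$, where $y,y'\in\mathbb R^{k+1}$ are indexed from zero and $\eta\in\mathbb R^k$. Put $z=y+y'$ and

$$\lambda=5k+3,\qquad\psi=\sum_{j=0}^kz_j+\varepsilon\sum_{j=1}^k\eta_j(2z_0+z_j).$$

Besides $\varphi_m=0$, the constraints are given by

$$\varphi_j=-\varepsilon z_0\eta_j\quad(1\le j\le k),$$

$$\varphi_{jl}=-y_j'-\varepsilon Q_{jl}(y),\qquad\varphi'_{jl}=-y_j-\varepsilon Q_{jl}(y')\quad(0\le j\le k).$$

Denote their multipliers by $p_j$, $p_{jl}$ and $p'_{jl}$. All Hessians of $f$ and $g$ are $I+O(\varepsilon)$, and we fix a small $\varepsilon>0$. The Kuhn–Tucker conditions hold at zero with $\sum_lp_{jl}=\sum_lp'_{jl}=1$ and $\langle e,p\rangle=\lambda$. Thus $x^*=0$.

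Let $\zeta$ and $F(\zeta)$ lie in the cube, let $s>0$ be small, and put

$$u=\big(s(1,\zeta),\,0,\,0\big),\qquad u^+=\big(0,\ \varepsilon s^2(1,F(\zeta)),\ 0\big).\tag{A1.3}$$

Then $|u^+|\le C|u|^2$, with $C$ independent of $\zeta$. The linearization of a quadratic form $Q$ at $y$, evaluated at zero, is $-Q(y)$. Its linearization at zero vanishes identically. Therefore

$$\hat\varphi_j=0,\qquad\hat\varphi'_{jl}=0,\qquad\hat\varphi_{jl}=\varepsilon s^2\,[F_{jl}(\zeta)-F_j(\zeta)]\le0.$$

Since $\eta=\eta^+=0$ and $y'=0$, the $\eta_j$-, $y_j'$- and $y_j$-components of the last equation in (A1.1) are, respectively,

$$\varepsilon s(2+\zeta_j-p_j)=0,\qquad\sum_lp_{jl}=1+O(s),\qquad\sum_lp'_{jl}=1-\varepsilon\sum_{i,l}p_{il}\,\partial_jQ_{il}(y)+O(s).$$

The terms $O(s)$ here do not depend on the unknowns. The first equation forces $p_j=2+\zeta_j\in[1,3]$. We solve the second by putting all the weight on an index $l$ at which the maximum is attained. The third then has a non-negative solution with sum $1+O(s)$.

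These multipliers add up to at most $5k+2+O(s)$, which is less than $\Lambda$ when $|x|$ is small. So $p_m>0$, and the lemma applies. If each maximum has one term, the equations determine all of $p$.

The problem is symmetric in $y$ and $y'$, and $u^+$ has the form of $u$ with these blocks exchanged. The argument therefore repeats at every step, with $\zeta$ replaced by $F(\zeta)$.

Start from (A1.3) with $\zeta=\zeta^0$, $s=a_0=\tau^2$ and $t_0=\tau$. Since $\varphi=O(\tau^2)$, this point is interior for small $\tau>0$, and $\tau$ can be chosen independently of $\zeta^0$. The rate follows from (A1.2), which completes the proof.

**Proof of Corollary 1.** The map $\vartheta\mapsto3|\vartheta|-2$ sends each of $[-1,-\frac13]$ and $[\frac13,1]$ onto $[-1,1]$. It therefore has orbits that visit these intervals in any prescribed order. Adjoin two coordinates with

$$\mu^+=\max(\vartheta,-\tfrac13),\qquad\tilde\mu^+=\max(\vartheta-\tfrac13,0),$$

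starting from $(\pm\frac13,0)$. The linear function $s=3(\mu-\tilde\mu)$ equals the sign of the preceding $\vartheta$, so it can run through any sequence of signs.

Take $k+1$ independent copies, with outputs $s_0,\dots,s_k$. Adjoin the coordinates

$$c_i^+=\tfrac12(c_i+s_i),\qquad o_i^+=o_i+\tfrac12(1+s_0)(c_i-o_i),\qquad i=1,\dots,k,$$

starting from zero, and list the $o_i$ first. The resulting map is of the type in Theorem 2, and these orbits stay in the cube.

In $j$ steps, suitable signs bring $c_i$ within $2^{1-j}$ of any given number in $[-1,1]$. The vector $o$ is unchanged when $s_0=-1$ and is replaced by $c$ when $s_0=1$. Hence, for any points $v^j\in[-1,1]^k$ and times $T_j$ with $T_j-T_{j-1}\ge j$, there is an orbit with

$$|o^n-v^j|_\infty\le2^{1-j}\quad\text{for }T_j<n\le T_{j+1}.$$

For (a), choose the $v^j$ so that the limit points of $v^j+(2,\dots,2)$ form the given set. For (b), take $v_1^j=2^{2-j}$ for $j\ge2$, and choose $T_j$ so that $\varepsilon_n\le2^{1-j}$ for $n>T_j$.

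**Proof of Corollary 2.** We use a standard type of encoding (compare [12]). Fix a counter machine whose halting problem is undecidable [13]. Arrange that only positive counters are decremented, that each zero test is reached through an idle instruction, and that the halting instruction repeats forever.

Let $s_j\in\{0,1\}$ indicate the current instruction, and store a counter with content $h$ as $c_i=2^{-h}$. Put

$$c_i^+=c_i\Big(1-\tfrac12\sum_{j\text{ increments }i}s_j+\sum_{j\text{ decrements }i}s_j\Big),\qquad b_i^+=\max(2c_i-1,0).$$

After an idle instruction, $b_i$ is $1$ if counter $i$ is zero and $0$ otherwise. So each new $s_j$ is a sum of terms $s_l$, $s_lb_i$ and $s_l(1-b_i)$.

Add a first coordinate with $o^+=-o(1-s_{\rm halt})$, starting from $1$. It converges exactly when the machine halts. Now apply the construction of Theorem 2 with fixed rational $\varepsilon$, $\alpha$ and $\tau$.

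## Appendix 2

**Proof of Theorem 3.** First project onto the ball of $g_\sigma$ alone. For $x$ near zero its multiplier is unique and equals

$$\Lambda=\frac{|\nabla f-\nabla g_\sigma|}{(|\nabla g_\sigma|^2-2g_\sigma)^{1/2}}-1=\lambda+O(|x|).$$

This is a smooth function of $x$. Equation (1.3) gives

$$(1+\Lambda)a^+=\tfrac14(\beta+3\Lambda)a+\tfrac14\sigma\Lambda\xi,\qquad(1+\Lambda)\xi^+=(-\beta+\tfrac34\Lambda)\xi+\tfrac14\sigma\Lambda a.\tag{A2.1}$$

Equality in (1.4) gives $t^+=O(|x|^2)$. Since $g_{-\sigma}-g_\sigma=\frac12\sigma a\xi$, the point $x^+$ lies strictly inside the other ball if

$$D=\sigma(a^+\xi+a\xi^+-a\xi)<0.\tag{A2.2}$$

In that case $x^+$ is the next iterate, and the unique multipliers are $p_\sigma=\Lambda$, $p_{-\sigma}=0$.

We first choose $\lambda$ small. We then restrict $x$ to a ball $|x|\le\rho$ in which $|\Lambda-\lambda|\le\lambda^2$. The limits below are taken as $\lambda\to0$ and are uniform under this restriction.

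(a) Let $a>0$, put $W=4\beta\xi/(\lambda a)$, and suppose that $\sigma W\in J=[\frac35,\frac75]$. By (A2.1),

$$\frac{a^+}a=\frac1{1+\Lambda}\Big(\frac{\beta+3\Lambda}4+\frac{\lambda\Lambda}{16\beta}|W|\Big)\to\frac\beta4,\tag{A2.3}$$

$$W^+=\frac{\sigma\beta\Lambda/\lambda-(\beta-\frac34\Lambda)W}{\frac14(\beta+3\Lambda)+\lambda\Lambda|W|/(16\beta)}\to4(\sigma-W).$$

Consequently

$$\frac{4\beta D}{\lambda a^2}=\sigma\Big[\frac{a^+}a(W+W^+)-W\Big]\to\beta-\big(1+\tfrac34\beta\big)|W|\le-\frac1{20}.$$

For small $\lambda$ and $\rho$, then, (A2.2) holds, $a^+>0$, $|x^+|\le\frac12|x|$, and

$$|W^+-4(\sigma-W)|\le\tfrac1{10}.\tag{A2.4}$$

Fix a small value $a_0=t_0>0$. The starting points with $W_0\in\sigma_0J$ are interior. We construct nested closed intervals $J_n$ of values of $W_0$, beginning with $J_0=\sigma_0J$. On $J_n$ we require $W_j\in\sigma_jJ$ for $j\le n$, and $W_n$ must map $J_n$ onto $\sigma_nJ$.

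Given $J_n$, the function $W_{n+1}$ is continuous on it. The map $W\mapsto4(\sigma_n-W)$ takes the values $\pm\frac85$ at the ends of $\sigma_nJ$. By (A2.4), the range of $W_{n+1}$ contains $[-\frac32,\frac32]\supset\sigma_{n+1}J$. So some closed subinterval $J_{n+1}\subset J_n$ is mapped onto $\sigma_{n+1}J$. Choose $W_0$ in the intersection of all the $J_n$.

Along this orbit $|\xi_n|/a_n$ and $a_{n+1}/a_n$ lie between positive constants. Also

$$\frac{|t_{n+1}|}{a_{n+1}}=O(|x^n|)\Big(1+\frac{|t_n|}{a_n}\Big),$$

so $t_n/a_n\to0$. Thus $|x^n|/a_n$ is bounded, and (a) follows.

(b) By (A2.4) and $|W_{n+1}|\ge\frac35$, we have $|W_n|\le\frac78$ if $\sigma_{n+1}=\sigma_n$, and $|W_n|\ge\frac98$ otherwise. Let $q_1<q_2$ be the values of the expression in (A2.3) at $\Lambda=\lambda$ and $|W|=\frac78,\frac98$. Since $\Lambda\to\lambda$ along the orbit, $a_{n+1}/a_n\le q_1+o(1)$ in the first case and $a_{n+1}/a_n\ge q_2-o(1)$ in the second.

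Let the signs be constant and alternating on successive blocks of lengths $1!,2!,3!,\dots$. Then

$$\liminf|x^n|^{1/n}\le q_1<q_2\le\limsup|x^n|^{1/n}.$$

(c) Put $Y=4\beta a/(\lambda\xi)$ and suppose that $1\le\sigma Y\le2$. Now (A2.1) gives

$$\frac{\xi^+}\xi\to-\beta,\qquad Y^+\to-\Big(\sigma+\frac Y4\Big),\qquad\frac{4\beta D}{\lambda\xi^2}\to\beta-\big(1+\tfrac34\beta\big)|Y|\le-\frac34.$$

For small $\lambda$ and $\rho$, it follows that (A2.2) holds, $1\le-\sigma Y^+\le2$ and $|x^+|\le\frac{1+\beta}2|x|$. So the two constraints are active alternately for every interior starting point with $|x^0|<\rho$ and $1<|Y_0|<2$. This completes the proof.

## Appendix 3

We first recall why the multipliers are bounded. The point $x^n$ belongs to all the balls (1.4). The projection inequality therefore gives

$$f(x^{n+1})\le f(x^n)-(1/\alpha-L_0/2)|d^n|^2.$$

So $x^n$ is bounded and $d^n\to0$.

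Let $g_i(\bar x)\le-s<0$ for all $i$. If $p_i^n>0$, then $g_i(x^n)=O(|d^n|)$ by (1.4). Convexity then gives $\langle\nabla g_i(x^n),\bar x-x^n\rangle\le-s+o(1)$. Taking the scalar product of (1.3) with $\bar x-x^n$, we obtain $(s-o(1))\langle e,p^n\rangle\le O(1)$.

Thus $p^n$ is bounded and (1.5) holds. For large $n$, the vector $p^n$ is supported on the set $\mathcal I=\{i:g_i(x^*)=0\}$.

**Proof of Theorem 4.** We may assume that $x^*=0$, $f(0)=0$ and, after multiplying $f$ and $g$ by $\alpha$, that $\alpha=1$. The argument extends the monotonicity of the Rayleigh quotient in the power method.

For $y\ge0$ supported on $\mathcal I$, put

$$M_y=1+\langle e,y\rangle,\qquad c_y=\nabla_x\mathcal L(0,y),\qquad K_y=M_yI-\nabla_x^2\mathcal L(0,y),\qquad b_y(\nu)=\frac{\langle\nu,K_y\nu\rangle}{M_y}.$$

Then $y\in P$ exactly when $c_y=0$. By the step condition, $K_y\succeq\gamma M_yI$ for some $\gamma\in(0,\frac12]$. Hence $\gamma\le b_y(\nu)<1$ for unit vectors $\nu$. Put also

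$$h(b)=b(1-b),\qquad\bar M=\max_{p\in P}M_p,\qquad V(\nu)=\max_{p\in P}M_ph(b_p(\nu)).$$

*Step 1: the basic inequality.* Let $U_n=\hat f(x^{n+1};x^n)+\frac12|d^n|^2$. Then $U_n\ge f(x^{n+1})\ge0$. Add to $U_n$ the left-hand sides of (1.4) with weights $y$. For quadratic data this gives

$$2\langle c_y,x^{n+1}\rangle+M_y|x^{n+1}|^2-2\langle x^{n+1},K_yx^n\rangle+\langle x^n,K_yx^n\rangle\le2U_n,\tag{A3.1}$$

with equality for $y=p^n$. Omit the subscript when $y=p^n$. Equation (1.3) reads $Mx^{n+1}=Kx^n-c$, whence

$$c=O(|x^n|),\qquad2U_n=\langle x^n,Kx^n\rangle-M|x^{n+1}|^2=O(|x^n|^2).\tag{A3.2}$$

We use Hoffman's bound [14] twice: the distance to a non-empty polyhedron is at most a constant times the violation of its defining linear system.

First, there is $\bar p\in P$ with $|\bar p-p^n|=O(|x^n|)$. Second, convexity gives $\langle\nabla g_i(0),x^n\rangle\le0$ for $i\in\mathcal I$, and $\langle\nabla f(0),x^n\rangle\le U_{n-1}$. So $x^n$ is within $O(|x^{n-1}|^2)$ of the cone on which all these linear functions are non-positive. The function $\langle c,\cdot\rangle$ is non-positive on that cone, so

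$$\langle c,x^n\rangle\le O(|x^n|\,|x^{n-1}|^2).$$

Put $\delta_n=|x^{n-1}|/r_{n-1}\ge|x^n|$ and $E_n=2U_n/|x^n|^2$. From $\langle x^n,Kx^n\rangle=M\langle x^{n+1},x^n\rangle+\langle c,x^n\rangle$ and (A3.2), we obtain

$$b_{\bar p}(\nu^n)\le r_n+O(\delta_n),\qquad E_n=M_{\bar p}\,[b_{\bar p}(\nu^n)-r_n^2]+O(\delta_n).\tag{A3.3}$$

Suppose that $r_n$ does not tend to zero. The first relation gives $r_n\ge\gamma-O(|x^{n-1}|/r_{n-1})$. Begin at a large index where $r_{n-1}$ exceeds a fixed positive number. Induction then gives $r_n\ge\gamma/2$ for all large $n$. Hence $\delta_n$ decays geometrically, and (A3.3) yields

$$E_n\le\min\{V(\nu^n),\ \bar Mh(r_n)\}+O(\delta_n).\tag{A3.4}$$

Put $\Delta_n=|\nu^{n+1}-\nu^n|^2$ and $b_p^n=b_p(\nu^n)$. For $0<\tau<1$, the vector $v=r_n\nu^{n+1}-\tau\nu^n$ satisfies $\langle v,K_pv\rangle\ge\gamma M_pr_n\tau\Delta_n$. Use this to bound the mixed term in (A3.1), with $y=p\in P$. The result is

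$$r_n^2(b_p^{n+1}-\tau)\ge h(\tau)(b_p^n-\tau)+\tau\Big[h(\tau)-\frac{E_n}{M_p}\Big]+\gamma r_n\tau\Delta_n.\tag{A3.5}$$

By (A3.4), it follows in particular that

$$b_p^n\ge\tau,\ \ V(\nu^n)\le M_ph(\tau)\quad\Longrightarrow\quad b_p^{n+1}\ge\tau+\gamma\tau\Delta_n-O(\delta_n).\tag{A3.6}$$

*Step 2: two almost monotone quantities.* Define the continuous functions

$$A(\nu)=\max_{p\in P}M_ph\big(\max\{b_p(\nu),\tfrac12\}\big),\qquad B(\nu)=\max_{p\in P}M_ph\big(\min\{b_p(\nu),\tfrac12\}\big).$$

Both lie between $V$ and $\bar M/4$.

Let $p$ attain $B(\nu^n)$, and apply (A3.6) with $\tau=\min\{b_p^n,\frac12\}$. This gives $B(\nu^{n+1})\ge B(\nu^n)-O(\delta_n)$.

If $M_p/4\le A(\nu^n)$, then $p$ contributes at most $A(\nu^n)$ to $A(\nu^{n+1})$. For any other $p\in P$, define $\tau>\frac12$ by $M_ph(\tau)=A(\nu^n)$. Then $b_p^n\ge\tau$, and (A3.6) applies. Hence $A(\nu^{n+1})\le A(\nu^n)+O(\delta_n)$. So $A(\nu^n)$ and $B(\nu^n)$ have limits $A_\infty$ and $B_\infty$.

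Assume, for a contradiction, that $\Delta_n\ge\Delta>0$ on an infinite set $\mathcal N$ of indices. Let $(\nu,\nu')$ be a limit point of $(\nu^n,\nu^{n+1})$ along $\mathcal N$. Passing to the limit in (A3.4) and (A3.5), we find that

$$b_p(\nu)\ge\tau,\ \ V(\nu)\le M_ph(\tau)\quad\Longrightarrow\quad b_p(\nu')>\tau.\tag{A3.7}$$

Let $T=\{p\in P:M_p=\bar M\}$. Suppose that $B_\infty<\bar M/4$, and let $p$ attain $B(\nu)$. If $b_p(\nu)\ge\frac12$, then $M_p<\bar M$. Moving $p$ towards a point of $T$ then increases $M_p$ to first order and changes the other factor only to second order, contrary to maximality. So $\tau=b_p(\nu)<\frac12$. Now (A3.7) gives $B(\nu')>B(\nu)$, which is impossible.

Suppose that $A_\infty<\bar M/4$, and let $p$ attain $A(\nu')$. The same variation shows that $\tau=b_p(\nu')>\frac12$. Since $A(\nu)=M_ph(\tau)$, we have $b_p(\nu)\ge\tau$. Now (A3.7) gives $b_p(\nu')>\tau$, which is again impossible.

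Thus $A_\infty=B_\infty=\bar M/4$. By compactness,

$$\limsup_n\,\min_{p\in T}b_p^n\le\tfrac12\le\liminf_n\,\max_{p\in T}b_p^n.\tag{A3.8}$$

*Step 3: the case (A3.8).* Put $\kappa_n=1/(4r_n^2)\le\gamma^{-2}$. For $p\in T$, relations (A3.4) and (A3.5) with $\tau=\frac12$ give

$$b_p^{n+1}-\tfrac12\ge\kappa_n(b_p^n-\tfrac12)+2\kappa_n(r_n-\tfrac12)^2+\tfrac\gamma2\Delta_n-O(\delta_n).$$

To absorb the error term, put $z_p^n=b_p^n-\frac12-\chi/n$, where $\chi=\gamma^2/9$. Since $|\kappa_n-1|\le6\kappa_n|r_n-\frac12|$, we have

$$2\kappa_n(r_n-\tfrac12)^2+\frac{(\kappa_n-1)\chi}n\ge-\frac{9\kappa_n\chi^2}{2n^2}\ge-\frac\chi{2n^2}.$$

For large $n$, the quantity $\chi/(n(n+1))-\chi/(2n^2)$ dominates $O(\delta_n)$. Therefore

$$z_p^{n+1}\ge\kappa_nz_p^n+\tfrac\gamma2\Delta_n\qquad\text{for all }p\in T.\tag{A3.9}$$

Apply (A3.9) at a large index of $\mathcal N$. By the right-hand inequality of (A3.8), we obtain $n_0$ and $p\in T$ with $z_p^{n_0}>0$. The products $\Pi_n=\kappa_{n_0}\cdots\kappa_{n-1}$ are then at most $z_p^n/z_p^{n_0}$, so they are bounded. For every $p'\in T$, (A3.9) now gives

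$$\frac{z_{p'}^n}{\Pi_n}\ge-1+\frac\gamma2\sum_{j=n_0}^{n-1}\frac{\Delta_j}{\Pi_{j+1}}\to+\infty.$$

So all the $z_{p'}^n$ are eventually positive. By (A3.9) once more, $\min_{p\in T}b_p^{n+1}\ge\frac12+\frac\gamma2\Delta$ for large $n\in\mathcal N$. This contradicts (A3.8). Hence $\Delta_n\to0$, as required.

**Proof of Theorem 5.** Let $\Gamma$ be the constant Jacobian matrix of $g$, and put

$$S(c)=\operatorname{Argmax}\{\langle e,y\rangle:\ y\ge0,\ y_i=0\ (i\notin\mathcal I),\ \Gamma^\top y=c\}.$$

For $y$ supported on $\mathcal I$, the function maximized in (1.2) is

$$\langle\Gamma^\top y,x^n-x^*\rangle-\frac\alpha2\,\frac{|\nabla f(x^n)+\Gamma^\top y|^2}{1+\langle e,y\rangle}.$$

Let $p^n$ be any solution, with $n$ large. Since $x^n\ne x^*$, we have $d^n\neq0$. So on the set $\Gamma^\top y=\Gamma^\top p^n$ this function is strictly increasing in $\langle e,y\rangle$. Hence $p^n\in S(\Gamma^\top p^n)$, and every point of $S(\Gamma^\top p^n)$ solves (1.2).

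By (1.3) and boundedness, $\Gamma^\top p^n\to-\nabla f(x^*)$ for every choice of the $p^n$. The solution set of a linear program, where non-empty, is Lipschitz continuous in the right-hand side in the Hausdorff metric [15]. The solution sets of (1.2) therefore converge to

$$S(-\nabla f(x^*))=\operatorname{Argmax}\{\langle e,p\rangle:p\in P\}.$$

These sets are compact and convex, so their elements of least norm converge too.
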